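# Nonlinear equivariances and the size of adapting systems with compact symmetry

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A sensory system often has to report changes in its environment regardless of the frame in which that environment is presented. The best known instance is fold-change detection, where the frame is a scale. Shoval, Alon and Sontag [1] extended this property to general input transformations, including rotations. For analytic irreducible systems, they characterized it by the existence of *equivariances*, transformations of the state that mirror those of the input.

They allow equivariances to be nonlinear, whereas the classical theory of compact symmetry groups uses linear ones. In all their examples, however, the equivariances are linear or affine. This leaves room for a stronger theorem: for a compact group, perhaps one can always use linear equivariances, at worst after redesigning the system with a few more states. We show that this is false, and we determine the compact connected groups for which a bounded number of states is enough.

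We consider analytic systems that are globally asymptotically stable under each constant input, and compact connected groups that act transitively on the input values. We call an invariant system a *sensor* if it responds to every step change of its input. The results are these.

- Suppose the input is the position of a regular $N$-gon rotating in space. A rotation-invariant sensor with linear equivariances needs exactly $2N+1$ states, and so does a contractive one. With nonlinear equivariances, **44 states suffice for every $N$**.
- With linear equivariances, a bounded number of states serves all transitive actions of a group if and only if the group is abelian. Without that restriction, a bounded number serves if and only if every simple factor of the group has rank one.
- For a family of actions of $U(k)$ with $k\ge3$, we find the least number of states exactly, and nonlinear equivariances save nothing.

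The lower bounds do not assume irreducibility.

Work related to [1] has combined symmetry with contraction [2] and produced normal forms for one-parameter groups [3]; see [4] for a recent survey. We know of no earlier results on the number of states that a compact symmetry requires. Linear encodings of the orientation of a symmetric object are standard in statistics [5].

Our tools come from transformation groups. Conner and Montgomery [6] found an action of $SO(3)$ on Euclidean space with no fixed point. Oliver [7,8] found such actions on disks and studied their weights, which need not be those of a representation. The complex in Section 5 and the idea of prescribing weights over it follow his work, and we claim no novelty for the existence of such actions. To obtain stable dynamics we need more, namely an action that is linear when restricted to the stabilizer of an input. The lower bounds combine Hsiang's method of geometric weights [9] with a variant of Sussmann's minimal realization [10].

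Section 2 gives the definitions and theorems, and Section 3 presents the linear examples. Section 4 proves the lower bounds. Section 5 constructs the 44-state sensors, and Section 6 extends the construction to other groups. Section 7 compares the two kinds of design.

## 2 Notations, definitions, and statement of main theorems

Let $G$ be a compact connected Lie group. An *input space* for $G$ is a homogeneous space $\mathbb U=G/H$, with $H$ closed and base point $u_0=eH$. It may be embedded analytically in a Euclidean space in any way. We consider systems

$$\dot z=F(z,u),\qquad y=h(z) \tag{1}$$

on an open set $\mathcal Z\subseteq\mathbb R^n$, with scalar or vector output, and write $F_u=F(\cdot,u)$. The following assumptions hold throughout.

- $F$ is smooth, and $F$ and $h$ are real analytic in $z$.
- Solutions exist for all $t\ge0$ under every piecewise continuous input.
- Each $F_u$ has a globally asymptotically stable (GAS) steady state $\sigma(u)$.

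The output at time $t$ from the initial state $z$ is $\psi(t,z,u)$.

The map $\sigma$ is continuous. Indeed, a small sublevel set of a smooth strict Lyapunov function for $F_u$ remains forward invariant under $F_v$ for $v$ near $u$, so it contains $\sigma(v)$.

### 2.1 Sensors

Following [1], the system is *invariant* if

$$\psi(t,\sigma(\bar u),u)=\psi(t,\sigma(g\bar u),gu)$$

for all $g\in G$, $\bar u\in\mathbb U$, $t\ge0$ and inputs $u(\cdot)$. By transitivity, an invariant system adapts perfectly. Since a system with constant output is invariant, we add a detection requirement.

**Definition 2.1** A *sensor* is an invariant system for which $t\mapsto\psi(t,\sigma(u),v)$ is nonconstant whenever $u$ and $v$ are distinct constant inputs. It is *bounded* if the solutions starting in any compact set remain in a compact set, uniformly over inputs. □

### 2.2 Equivariances and settling

An *equivariance family* [1] consists of differentiable maps $\rho_g:\mathcal Z\to\mathcal Z$ with

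$$F(\rho_g(z),gu)=\rho_g'(z)F(z,u),\qquad h(\rho_g(z))=h(z).$$

These equations give $\rho_g(\sigma(u))=\sigma(gu)$, and then invariance follows from the chain rule. The family is *linear* if each $\rho_g$ is the restriction of a linear map.

Our second class of systems is defined without reference to equivariances. Let

$$\bar F(z)=\int_{\mathbb U}F(z,u)\,du,$$

where $du$ is the invariant probability measure. This field describes the limit of an input that fluctuates rapidly with no preferred value.

**Definition 2.2** The system *settles* if $\bar F$ has an asymptotically stable steady state that attracts at least one of the states $\sigma(u)$. □

Two familiar classes of systems on $\mathbb R^n$ settle:

- contractive systems, for which a fixed matrix measure of $\partial F/\partial z$ is at most $-c<0$;
- feedforward networks with degradation, in which $F_i$ depends only on $z_1,\dots,z_i,u$ and $\partial F_i/\partial z_i\le-c<0$.

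Both conditions pass to $\bar F$ and give it a GAS steady state.

### 2.3 Statement of main theorems

Let $n(G,\mathbb U)$ be the least dimension of a sensor. Define $n_{\rm lin}(G,\mathbb U)$ by allowing only sensors with a linear equivariance family, and $n_{\rm set}(G,\mathbb U)$ by allowing only sensors that settle.

For $N\ge3$, let $\mathbb U_N=SO(3)/D_N$ be the three-dimensional space of regular $N$-gons inscribed in great circles of the unit sphere. Here $D_N$ is the dihedral group of order $2N$, and $C_N$ will denote its cyclic subgroup of order $N$.

**Theorem 1** *For every $N\ge3$:*

*(a) $n_{\rm lin}(SO(3),\mathbb U_N)=n_{\rm set}(SO(3),\mathbb U_N)=2N+1$.*

*(b) There is a bounded sensor for $\mathbb U_N$ on $\mathbb R^{44}$. It is jointly analytic in state and input, and has an equivariance family that forms an analytic action of $SO(3)$.*

**Theorem 2** *Let $G$ be a compact connected Lie group, and let $\mathbb U$ range over its homogeneous spaces.*

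*(a) $n_{\rm lin}(G,\mathbb U)$ is bounded if and only if $G$ is abelian. The same holds for $n_{\rm set}(G,\mathbb U)$.*

*(b) $n(G,\mathbb U)$ is bounded if and only if every simple ideal of the Lie algebra of $G$ is isomorphic to $\mathfrak{so}(3)$.*

Thus $SO(3)$ and $SO(4)$ have a uniform bound, while $SO(d)$ has none for $d\ge5$.

Next, let $\mathbb U_{k,N}$ be the unit sphere of $\mathbb C^k$ modulo multiplication by $N$th roots of unity.

**Theorem 3** *For $G=U(k)$ acting on $\mathbb U_{k,N}$, with $k\ge3$ and $N\ge1$,*

$$n=n_{\rm lin}=n_{\rm set}=2\binom{N+k-1}{k-1}.$$

**Corollary 2.3** *One constant bounds $n(G,\mathbb U)$ for all compact connected Lie groups $G$ and all their homogeneous spaces of dimension at most four. There is no such constant in dimension five.*

## 3 Examples with linear equivariances

Let $\phi$ be an injective equivariant map from $\mathbb U$ into the unit sphere of an orthogonal representation of $G$. Such a map always exists, because every closed subgroup is the stabilizer of a vector in some representation [11, Chapter 0]. Consider

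$$\dot z=\phi(u)-z,\qquad y=|z|^2. \tag{2}$$

After a step from $u$ to $v\ne u$, the state moves along the chord from $\phi(u)$ to $\phi(v)$, so $y$ drops below $1$. Hence (2) is a bounded sensor. It settles, and it has a linear equivariance family.

*Polygons.* Let $\mathcal H_N$ be the space of harmonic homogeneous polynomials of degree $N$ on $\mathbb R^3$, which has dimension $2N+1$. The polynomial $\operatorname{Re}(x_1+ix_2)^N$ is $D_N$-invariant, and its maxima on the sphere are the vertices of a regular $N$-gon. Its stabilizer is therefore $D_N$. This gives the upper bounds in Theorem 1(a).

*Abelian groups.* Here $\mathbb U$ is a torus. A basis of its characters gives a sensor of dimension at most $\max(1,2\dim G)$. This is the sufficiency in Theorem 2(a).

*Unitary groups.* The map $u\mapsto u^{\otimes N}\in\operatorname{Sym}^N\mathbb C^k$ gives the upper bounds in Theorem 3.

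## 4 Details and proof of the lower bounds

### 4.1 An equivariant model for every invariant system

We have assumed neither irreducibility nor existence of solutions in backward time. The next lemma uses stability in their place to carry out the reduction of [10].

**Lemma 4.1** For an invariant system of dimension $n$, there are a closed submanifold $\mathcal Z_0\subseteq\mathcal Z$, a smooth $G$-manifold $M$ of dimension at most $n$, a submersion $B:\mathcal Z_0\to M$, and smooth vector fields $\hat F_u$ on $M$ such that:

1. $\mathcal Z_0$ contains every $\sigma(u)$, each $F_u$ is tangent to it, and $B$ carries $F_u$ to $\hat F_u$.
2. $g_*\hat F_u=\hat F_{gu}$, and $b_u=B(\sigma(u))$ is a GAS steady state of $\hat F_u$.
3. If the system is a sensor, the stabilizer of $b_{u_0}$ is $H$.

*Proof.* **The submanifold.** Let $\mathcal L$ be the Lie algebra generated by the $F_u$. By Nagano's theorem [12], $\mathcal Z$ is partitioned into connected analytic leaves with tangent spaces $\mathcal L(z)$. Let $d$ be the least dimension of a leaf, and let $\mathcal Z_0$ be the union of the leaves of that dimension. It is closed and invariant, so it contains every $\sigma(u)$.

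Fix $u$. Choose $X_1,\dots,X_d\in\mathcal L$ independent at $\sigma(u)$, and a small transversal through that point. Use the chart

$$(t,s)\mapsto e^{t_1X_1}\cdots e^{t_dX_d}(s),$$

with $s$ in the transversal. In this chart, $\mathcal Z_0$ is a union of slices $s=\text{constant}$, each open in its leaf. A trajectory of $F_u$ starting in $\mathcal Z_0$ near $\sigma(u)$ stays in the chart, keeps $s$ constant, and converges to $\sigma(u)$. So, near $\sigma(u)$, the set $\mathcal Z_0$ is a single slice.

Every point of $\mathcal Z_0$ flows into this neighborhood. Hence $\mathcal Z_0$ is an embedded submanifold and consists of one leaf.

**Behaviors.** A *word* $w$ is a piecewise constant input of finite duration, and $(u,t)$ is the word with value $u$ and duration $t$. Each word defines an injective local diffeomorphism $\varphi_w$ of $\mathcal Z_0$.

Let $\mathcal A$ be the vector space of output-valued functions $b$ on words such that $t\mapsto b(w(u,t)w')$ is analytic on $[0,\infty)$ for all $w,u,w'$. Define

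$$B(z)(w)=h(\varphi_w z),\qquad (S_wb)(w')=b(ww'),\qquad (gb)(w)=b(g^{-1}w).$$

Then

$$B\varphi_w=S_wB,\qquad gS_w=S_{gw}g,\qquad gb_u=b_{gu}, \tag{3}$$

where the last identity expresses invariance.

Each $S_w$ is injective on $\mathcal A$. Indeed, $S_{(u,t)}b$ determines $b((u,s)w')$ for $s\ge t$, and hence for $s=0$ by analyticity.

The derivative of $B$ takes values in $\mathcal A$, so (3) shows that its rank is preserved by every $\varphi_w$. Any two points of a leaf are joined by forward and backward trajectories. The rank is therefore a constant $r$. Thus every point of $\mathcal Z_0$ has a cubical chart $(x',x'')$ in which $x'$ consists of $r$ scalar components of $B$, and $B$ depends only on $x'$.

**Local equivariances.** We claim that if $gB(z)=B(z')$, then there is an analytic germ $\rho:(\mathcal Z_0,z)\to(\mathcal Z_0,z')$ with $B\rho=gB$.

First take $z=\sigma(u)$ and $z'=\sigma(gu)$. The accessibility rank condition holds on $\mathcal Z_0$. So there is a word $w(\tau)$, with fixed values and $d$ variable positive durations $\tau$, such that $\tau\mapsto\varphi_{w(\tau)}\sigma(u)$ is a local diffeomorphism at some $\tau_0$ [13, Chapter 4]. Put $w=w(\tau_0)$. For $x$ near $\sigma(u)$, define $\tau$ and then $\rho_g(x)$ by solving, locally,

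$$\varphi_{w(\tau)}\sigma(u)=\varphi_wx,\qquad \varphi_{gw}\rho_g(x)=\varphi_{gw(\tau)}\sigma(gu). \tag{4}$$

By (3), $S_{gw}B(\rho_gx)=S_{gw}\,gB(x)$. Cancelling $S_{gw}$ proves the claim in this case.

In general, drive $z$ by $u$ and $z'$ by $gu$ for the same long time, reaching $z_1$ near $\sigma(u)$ and $z_1'$ near $\sigma(gu)$. The points $\rho_g(z_1)$ and $z_1'$ have the same behavior, so they have the same coordinate $x'$ in a chart at $\sigma(gu)$. Compose $\rho_g$ with a translation in $x''$ so that it sends $z_1$ to $z_1'$. Pulling back by the two flows and cancelling the shift proves the claim.

**The manifold.** Set $M=\bigcup_g gB(\mathcal Z_0)$. By the claim, the coordinates $x'$ and their translates under $G$ form an analytic atlas of dimension $r$, and each $g$ acts by a diffeomorphism. Evaluations on words are continuous and separate points, so $M$ is Hausdorff.

The shifts $S_{(u,t)}$ are the forward flow of a field $\hat F_u$, which on $gB(\mathcal Z_0)$ is the image of $F_{g^{-1}u}$. Its trajectories there converge to $gb_{g^{-1}u}=b_u$. Since $B$ is continuous and open, $b_u$ is stable. The preimages of a ball about $b_u$ under the injective local diffeomorphisms $S_{(u,j)}$, $j\in\mathbb N$, cover $M$. Hence $M$ is second countable.

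Formula (4) is jointly continuous in $(g,x)$ near $(e,\sigma(u))$, and $\rho_e$ is the identity. Pulling back by flows shows that the action is continuous at each point of $\{e\}\times B(\mathcal Z_0)$. By the group law, it is continuous everywhere. A continuous action of a Lie group by diffeomorphisms is smooth [14, Chapter V].

This proves 1 and 2. If $b_u=b_v$, the response to the step from $u$ to $v$ is constant, which proves 3. ∎

### 4.2 Weights

Fix a sensor and its model $M$. Let $T$ be a maximal torus of $G$. We write characters additively, and denote by $M^J$ the fixed set of a subgroup $J$. The *weights at* $p\in M^T$ are the characters of $T$ that occur in $T_pM\otimes\mathbb C$.

We use Smith's theorem: a finite $2$-group acting smoothly on a contractible manifold has a nonempty connected fixed set [11, Chapter III]. The same follows for a torus. Its subgroups of elements of order dividing $2^j$ have dense union, and their fixed sets form a decreasing sequence of connected closed submanifolds, which must stabilize.

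**Lemma 4.2** The following hold.

1. $M^T$ is nonempty. The set $\Omega$ of weights is the same at all its points and is invariant under the Weyl group.
2. If $T$ normalizes $H$, then $TH$ has a fixed point in $M$.
3. If $T\cap H=\ker\chi$ for a nonzero character $\chi$, then $j\chi\in\Omega$ for some integer $j\ge1$.

*Proof.* For a closed subgroup $J\subseteq H$, the flow of $\hat F_{u_0}$ preserves the submanifold $M^J$. It carries every compact subset of $M^J$ into a small ball about $b_{u_0}$. Hence $M^J$ is contractible. In particular, $M$ is contractible.

Thus $M^T$ is nonempty and connected. Weights are locally constant on it, and the normalizer of $T$ preserves it. This gives 1. For 2, let $T$ act on the contractible manifold $M^H$.

For 3, note that $T$ acts nontrivially on the connected manifold $M^{\ker\chi}$, since it moves $b_{u_0}$. It therefore acts nontrivially on the tangent space of that manifold at each fixed point. The weights of this tangent space are trivial on $\ker\chi$, so they are multiples of $\chi$. They occur in opposite pairs because the representation is real. ∎

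**Lemma 4.3** Suppose $T\cap H=\ker\chi$ with $\chi\ne0$. If a sensor of dimension $n$ has a linear equivariance family, or settles, then $G$ has a real representation of dimension at most $n$ with a weight $j\chi$, $j\ge1$.

*Proof.* In the linear case, the identity $\rho_g\sigma(u)=\sigma(gu)$ defines a continuous representation on the span of $\sigma(\mathbb U)$. For a sensor, $\sigma$ is injective. So $\sigma(u_0)$ is fixed by $\ker\chi$ but not by $T$, which gives the required weight.

Suppose the system settles, with $\sigma(u)$ attracted to an asymptotically stable steady state $z_*$ of $\bar F$. Since $\bar F$ is tangent to the closed submanifold $\mathcal Z_0$, we have $z_*\in\mathcal Z_0$. The basin of $z_*$ is open, so it contains $\sigma(gu)$ for $g$ near $e$.

The map $B$ carries $\bar F$ to the $G$-invariant field $\int\hat F_v\,dv$. Under this field, the trajectory from $gb_u$ converges both to $B(z_*)$ and to $gB(z_*)$. Thus $B(z_*)$ is fixed by a neighborhood of $e$, and hence by $G$. Its tangent representation has the required weight by Lemma 4.2. ∎

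### 4.3 Proof of the lower bounds in Theorems 1–3

Recall the root string property. If $\lambda$ is a weight of a representation of a compact connected group and $\beta$ is a root, then $\lambda-i\beta$ is a weight for every integer $i$ between $0$ and $\langle\lambda,\beta^\vee\rangle$.

**Theorems 1(a) and 2(a).** Suppose $\alpha$ is a root of $G$ and $T\cap H=\ker(N\alpha)$. A representation with weight $jN\alpha$ has at least $2jN+1$ weights. By Lemma 4.3, both $n_{\rm lin}$ and $n_{\rm set}$ are at least $2N+1$. This applies to $D_N\subset SO(3)$, and to $H=\ker(N\alpha)\subset T$ in any nonabelian $G$.

**Necessity in Theorem 2(b).** Take a simple ideal of rank at least two and one of its roots $\beta$. Choose a nonzero integer combination $\chi$ of its roots that is orthogonal to $\beta$.

Let $L$ be the connected subgroup with maximal torus $T$ and roots $\pm\beta$. Since $\chi$ vanishes on the coroot, it extends to a character of $L$. Let $H$ be the kernel of $N\chi$ in $L$. Then $H$ is normal in $L=TH$.

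By Lemma 4.2, $\Omega$ is the weight set of a representation of $L$ of dimension at most $n$, and it contains the Weyl orbit of some $jN\chi$. The Weyl group of a simple ideal acts irreducibly, so $\langle w\chi,\beta^\vee\rangle\ne0$ for some Weyl element $w$. The $\beta$-string through $jNw\chi$ gives $n\ge N+1$.

**Theorem 3.** Here $H=C_N\times U(k-1)$ is normal in $L=TH=U(1)\times U(k-1)$. As above, $\Omega$ is the weight set of a representation of $L$. It is invariant under permutations and contains $(jN,0,\dots,0)$.

Since $k\ge3$, the group $L$ has a root. By permutation invariance, $\Omega$ has the string property for every root $e_a-e_b$ of $U(k)$. Using $e_1-e_2,e_2-e_3,\dots$ in turn, we obtain all nonnegative integer vectors with coordinate sum $jN$. Their negatives also lie in $\Omega$. Therefore

$$n\ge|\Omega|\ge2\binom{N+k-1}{k-1}.$$

Together with Section 3, this proves Theorems 1(a), 2(a) and 3. ∎

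## 5 Sensors of bounded dimension for rotations

A fixed point of $SO(3)$ forces a weight $N$ to come with all the smaller weights. We therefore use a state space with no fixed point.

### 5.1 From actions to stable systems

**Lemma 5.1** Let $G$ act smoothly on $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_s}$, preserving each set

$$Q_R=\{z:|z_i|\le R\text{ for all }i\},\qquad R\ge1.$$

Suppose $p\in Q_1$ has stabilizer $H$, and $H$ acts by orthogonal linear maps. Then $G/H$ has a bounded, jointly analytic sensor on $\mathbb R^{n+1}$, with an equivariance family that forms an analytic action.

*Proof.* A smooth action of a compact Lie group is analytic for some compatible analytic structure [15]. Give the manifold $\mathbb R^n$ such a structure, and call it $Z$.

Analytic maps $Z\to\mathbb R^n$ are dense in the strong $C^1$ topology [16, Chapter 2]. Approximate the identity and average over $H$. For any $\varepsilon>0$, this gives an $H$-equivariant analytic map $\Phi$ that satisfies, in the original coordinates,

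$$|\Phi(z)-z|<\varepsilon,\qquad \|\Phi'(z)-I\|<\frac{\varepsilon}{1+|z|}.$$

For small $\varepsilon$, the map $\Phi$ is a diffeomorphism. The field

$$\xi(z)=\Phi'(z)^{-1}\bigl(\Phi(p)-\Phi(z)\bigr)$$

is then analytic on $Z$, invariant under $H$, and GAS at $p$. Also $|\xi(z)-(p-z)|<1$ everywhere if $\varepsilon$ is small enough. So $\xi$ points strictly into $Q_R$ for $R\ge2$.

For $u=gu_0$, define

$$\dot z=(g_*\xi)(z),\qquad \dot y=-y+|\Phi(g^{-1}z)-\Phi(p)|^2,$$

with output $y$. Both right-hand sides depend only on the coset $gH$, and both are jointly analytic.

Every $g_*\xi$ points into the invariant sets $Q_R$, $R\ge2$. Hence solutions exist for all positive times and the system is bounded. The steady state $(gp,0)$ is GAS, and the maps $(z,y)\mapsto(gz,y)$ form an equivariance family. After a step between distinct inputs, $\dot y(0)>0$. Finally, $\Phi$ identifies $Z$ analytically with the standard $\mathbb R^n$. ∎

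### 5.2 A complex of lines and cubes

For the rest of this section, $G=SO(3)$. Let $\ell_0$ be the vertical axis, $K\cong O(2)$ its stabilizer, and $T\subset K$ the circle of rotations about it. Let $O$ be the rotation group of a cube.

Write $\mathbf P=G/K$ for the space of lines through the origin, and $\mathbf C=G/O$ for the space of cubes inscribed in the unit sphere. Call a line and a cube *incident* if the line meets a diagonal of a face. Let $\mathbf I\subset\mathbf P\times\mathbf C$ be the set of incident pairs. Define $Y$ as the double mapping cylinder of

$$\mathbf P\longleftarrow\mathbf I\longrightarrow\mathbf C.$$

For a cube aligned with the coordinate axes, the incident lines are represented modulo $O$ by the directions $(1,s,s)$, $0\le s\le1$. The stabilizer is $D_4$ at $s=0$, is $D_3$ at $s=1$, and in between is generated by the half-turn about $(0,1,-1)$. Thus $\mathbf I$ is the double mapping cylinder of

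$$G/D_4\longleftarrow G/C_2\longrightarrow G/D_3. \tag{5}$$

The orbit space of $Y$ is a two-sided disk. Its vertices have stabilizers $K$ and $O$, its edges $D_4$ and $D_3$, and its interior $C_2$.

**Lemma 5.2** $Y^J$ is contractible for every closed subgroup $J\subseteq K$.

*Proof.* The set $Y^J$ is the double mapping cylinder of $\mathbf P^J\leftarrow\mathbf I^J\to\mathbf C^J$. There are four cases.

*$J$ contains a rotation of order at least three.* The only fixed line is $\ell_0$. Any fixed cube has $\ell_0$ as a face axis or vertex axis, and so is incident to it. Hence $Y^J$ is a cone, reduced to a point if no cube is fixed.

*$J\cong D_2$.* There are three fixed lines and four fixed cubes. One cube has all three lines as face axes. Each of the other three has a different one of the lines as a face axis, and the remaining two as edge axes. Edge axes are not incident, so $Y^J$ is a tree.

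*$J$ has order two.* After conjugating in $G$, take $J\subset T$. The fixed lines are $\ell_0$ and the circle $\Lambda$ of horizontal lines. The fixed cubes form two circles, $\mathbf C_f$ and $\mathbf C_e$, on which $\ell_0$ is a face axis and an edge axis respectively.

For a cube in $\mathbf C_e$, the fixed incident lines form a closed arc of $\Lambda$. These cubes contribute a circle of triangles attached along their bases, which retract into $\Lambda$.

For a cube in $\mathbf C_f$, the fixed incident lines are $\ell_0$ and the two horizontal face axes. So what remains is a cone on $\mathbf C_f$, together with the mapping cylinder of a double covering $\Lambda\to\mathbf C_f$. This retracts to the cone and then to its vertex. All these deformations commute with $T$.

*$J$ is trivial.* The bundle $\mathbf I\to\mathbf P$ has connected fibers, since each stabilizer in (5) contains a half-turn that reverses the line. By van Kampen's theorem, $\pi_1(Y)$ is a quotient of the binary octahedral group $\pi_1(\mathbf C)$.

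The loop that turns a cube by a quarter-turn about a face axis contracts in the cone $Y^{C_4}$. Its normal closure is the whole binary octahedral group, because quarter-turns generate $O$ and its fourth power is the nontrivial central element. Hence $Y$ is simply connected.

To compute homology, first divide by $T$. The quotient $\mathbf P/T$ is an interval. For finite $J'\subset G$, the quotient of $G/J'$ by $T$ is the two-sphere $S^2/J'$. The maps in (5) induce maps of degrees $4$ and $3$. So the only nonzero reduced homology group of $\mathbf I/T$ is

$$H_2(\mathbf I/T)=\mathbb Z^2/\langle(4,-3)\rangle.$$

The map to $H_2(\mathbf C/T)=\mathbb Z$ is $(a,b)\mapsto3a+4b$, which is an isomorphism. Therefore $Y/T$ is acyclic.

The circle $T$ acts freely outside $Y_s=Y^{C_2}\cup Y^{C_3}$. These two fixed sets meet only at $\ell_0$ and contract to it $T$-equivariantly. Hence $Y_s$ and $Y_s/T$ are contractible.

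It follows that $(Y\setminus Y_s)/T$ has zero compactly supported integral cohomology. By the Gysin sequence, so does $Y\setminus Y_s$. Thus $H^*(Y,Y_s)=0$. The finite complex $Y$ is acyclic and simply connected, so it is contractible. ∎

### 5.3 Bundles of small rank with large weights

Let $\tau_N$ be the two-dimensional real representation of $K$ in which rotation through $\theta$ about $\ell_0$ acts as rotation through $N\theta$. We also let $SU(2)$ act on $Y$ through $SO(3)$, and write $\tilde K$ for the preimage of $K$.

**Lemma 5.3**

(a) For every $N\ge1$, there is a real $SO(3)$-vector bundle of rank four over $Y$ whose fiber at $\ell_0$ contains $\tau_N$.

(b) Every irreducible complex representation of $\tilde K$ occurs in the fiber at $\ell_0$ of a complex $SU(2)$-vector bundle over $Y$ of rank at most $25$.

*Proof.* (a) Choose $N'\in\{1,2,3,6\}$ so that exactly one of $N,N'$ is even and exactly one is divisible by three. Put $W_K=\tau_N\oplus\tau_{N'}$. Its character vanishes outside $T$ and equals $2\cos N\theta+2\cos N'\theta$ on $T$. On elements of orders $1,2,3,4$, its values are therefore

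$$4,\quad0,\quad1,\quad\pm2.$$

The representation $\mathbb R\oplus\mathbb R^3$ of $O$ has these values with the plus sign. Its product with the sign character of $O\cong S_4$ has them with the minus sign. Let $W_O$ be the one that matches.

The bundles $G\times_KW_K$ and $G\times_OW_O$ thus have isomorphic fiber representations of both edge stabilizers. Choosing isomorphisms gives a bundle over the part of $Y$ that lies above the boundary of the orbit disk.

To extend it over $G/C_2\times D^2$, we must extend a $C_2$-bundle from the boundary circle to $D^2$. This is possible if its $+1$ and $-1$ eigenbundles are both orientable.

The restriction of $W_O$ to $D_3$ is the sum of the trivial, sign and two-dimensional irreducible representations. Changing the isomorphism along the $D_3$ edge by $-1$ on the trivial summand changes the orientability of the $+1$ eigenbundle only. Doing so on the sign summand changes that of the $-1$ eigenbundle only. So both can be made orientable.

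(b) The one-dimensional representations of $\tilde K$ occur in the constant bundles with fibers $\mathbb C$ and $\operatorname{Sym}^2\mathbb C^2$. Every other irreducible representation is a two-dimensional one, $\tilde\tau_m$ with $m\ge1$. It has weights $\pm m$, and its character vanishes outside the maximal torus.

Choose $1\le j\le24$ with $j\equiv m\pmod{24}$. Over $\mathbf C$, use $\operatorname{Sym}^j\mathbb C^2$. Over $\mathbf P$, use its restriction to $\tilde K$ with the summand $\tilde\tau_j$ replaced by $\tilde\tau_m$.

The edge stabilizers meet the corresponding tori in groups of orders six and eight, so the two characters agree on them. Complex vector bundles over a circle are trivial, so the bundle extends over the disk. ∎

### 5.4 Thickening the complex to Euclidean space

We use the following special case of the equivariant $s$-cobordism theorem of Araki and Kawakubo [17], with the Whitehead group given by Illman [18].

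> Let $K$ be a compact Lie group and $W$ a compact smooth $K$-cobordism. Suppose that, for every closed $J\subseteq K$, the set $W^J$ is a connected, simply connected $h$-cobordism of dimension at least $\dim K+6$. Suppose that proper inclusions between these sets have codimension at least $\dim K+3$, and that $\operatorname{Wh}(\pi_0(N_K(J)/J))=0$ for all $J$. Then $W$ is equivariantly a product, relative to one end.

For $K=O(2)$, each group $\pi_0(N_K(J)/J)$ has order at most two, so its Whitehead group vanishes.

**Lemma 5.4** Let $E$ be an $SO(3)$- or $SU(2)$-vector bundle over $Y$. There is a smooth action of $SO(3)$ on $X=\mathbb R^{39}$ such that:

1. The stabilizer of the origin is $K$, and $K$ acts orthogonally.
2. Every ball about the origin of radius at least one is invariant.
3. $X$ carries a smooth equivariant vector bundle whose fiber representation at the origin is that of $E$ at $\ell_0$.

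*Proof.* In the nine-dimensional space $\mathcal H_4$, the zonal harmonic has stabilizer $K$. The polynomial $x_1^4+x_2^4+x_3^4-\frac35|x|^4$ has stabilizer $O$. After normalization, these give equivariant embeddings $a$ of $\mathbf P$ and $c$ of $\mathbf C$ in the unit sphere. The map

$$(\ell,C,t)\mapsto\bigl((1-t)a(\ell),\,t\,c(C)\bigr)$$

identifies $Y$ with a compact invariant semialgebraic subset of $\mathcal H_4^2$.

The bundle $E$ is the image of an equivariant family of orthogonal projections in a fixed representation [19]. Approximate this family by a smooth equivariant family of self-adjoint maps on $\mathcal H_4^2$. Near $Y$, the spectral subspaces for eigenvalues greater than $1/2$ form a smooth equivariant bundle. Over $Y$, it has the same fiber representations as $E$.

Every closed semialgebraic set is the zero set of a $C^2$ semialgebraic function [20]. Apply this to the image of $Y$ under a generating system of invariant polynomials. After squaring and modifying near infinity, we obtain a proper invariant $C^2$ semialgebraic function $f\ge0$ with zero set $Y$.

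For small $\varepsilon>0$, the value $\varepsilon$ is regular and the bundle is defined on $\{f\le\varepsilon\}$. Moreover, $Y^J\subset\{f\le\varepsilon\}^J$ is a homotopy equivalence [21]. One $\varepsilon$ serves all closed $J\subseteq K$, since only finitely many fixed subspaces occur up to conjugation. A small invariant smoothing of $f$ does not change the equivariant topology of this sublevel set.

By Lemma 5.2, we obtain a compact smooth invariant domain $A_0$, with $Y$ in its interior, such that every $A_0^J$ is contractible.

Let $A$ be the product of $A_0$ with the unit ball of $\mathcal H_4^2\oplus\mathbb R^3$, where $G$ acts trivially on the last summand. Round the corners equivariantly. Then $\dim A=39$, each $A^J$ is contractible, and

$$\dim A^J=3+4\dim\mathcal H_4^J\ge7.$$

In particular, proper inclusions among these sets have codimension at least four. Each $\partial A^J$ is simply connected, since $A^J$ is the product of a contractible manifold and a ball of dimension at least three.

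Remove from $A$ a small open ball about the point $\ell_0\in Y$. By excision and duality, every fixed set of the resulting $K$-cobordism is a simply connected $h$-cobordism. The quoted theorem makes this cobordism a product. Hence $A$ is $K$-diffeomorphic to the unit ball of an orthogonal representation, with $\ell_0$ at its center.

Attach the collar $\partial A\times[1,\infty)$, with $G$ acting on the first factor. By uniqueness of equivariant collars, the result is $K$-diffeomorphic to $\mathbb R^{39}$, with the collar coordinate as radius. Pull the bundle back from $A_0$ to $A$ and extend it along the collar. ∎

### 5.5 Proof of Theorem 1(b)

Apply Lemma 5.4 to the bundle of Lemma 5.3(a). Give the resulting bundle an invariant metric and an invariant metric connection. Parallel transport along rays identifies its total space with $\mathbb R^{39}\times\mathbb R^4$. In these coordinates, $K$ acts orthogonally and $G$ preserves every $Q_R$ with $R\ge1$.

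Choose a unit vector $v\in\tau_N$ whose stabilizer in $K$ is $D_N$, and put $p=(0,v)$. An element of $G$ that fixes $p$ fixes the origin of the base, so it lies in $K$. The stabilizer of $p$ in $G$ is therefore exactly $D_N$. Lemma 5.1 gives the required sensor, of dimension $39+4+1=44$. ∎

## 6 Other compact groups

### 6.1 Sufficiency in Theorem 2(b)

Passing to a finite cover does not change the input transformations. So we may take $G=T_0\times SU(2)^r$, with $T_0$ a torus. In this subsection, all bounds depend only on $G$.

Fix a closed subgroup $H$. Let $I$ be the set of indices for which the projection of $H$ to $SU(2)$ is conjugate into $\tilde K$. After conjugation,

$$H\subseteq L=T_0\times\tilde K^I\times SU(2)^{I^c}.$$

**Lemma 6.1** $H$ is the stabilizer of a unit vector in a unitary representation of $L$ of bounded dimension.

*Proof.* Let $P$ be the projection of $H$ to $SU(2)^{I^c}$. Each coordinate projection of $P$ is either $SU(2)$ or a binary tetrahedral, octahedral or icosahedral group.

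The center of the Lie algebra of $P$ projects to zero in every coordinate, so this algebra is semisimple. Up to conjugacy, the identity component $P^0$ is a product of diagonal copies of $SU(2)$, indexed by a partition of the coordinates with full projection. In those coordinates, its normalizer is generated by $P^0$ and the coordinate signs. It follows that there are finitely many possibilities for $P$ up to conjugacy.

Put $L'=T_0\times\tilde K^I\times P$, and let $T_1$ be the identity component of $T_0\times\tilde K^I$. This is a normal torus of $L'$. Since $H$ projects onto $P$, the space $L'/H$ consists of at most $2^r$ orbits of $T_1$.

Let $\Xi$ consist of the trivial character, a basis of the characters of the torus $T_1/(T_1\cap H)$, and all their conjugates under $L'$. Then $|\Xi|\le1+2^r\dim T_1$. Let $\mathcal E$ be the span of the functions on $L'/H$ that transform under $T_1$ by a character in $\Xi$. It is $L'$-invariant and has dimension at most $2^r|\Xi|$.

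Functions in $\mathcal E$ separate $eH$ from every other point. Indicator functions separate the orbits, and the chosen characters separate points within the orbit of $eH$. Evaluation at $eH$ is therefore a vector of $\mathcal E^*$ whose stabilizer in $L'$ is $H$.

Each irreducible summand of $\mathcal E^*$ is the tensor product of a representation of $T_0\times\tilde K^I$ and an irreducible representation of $P$ of bounded dimension. There are finitely many of the latter, since the Lie algebra of $P$ is semisimple. Each occurs in some representation of $SU(2)^{I^c}$. So $\mathcal E^*$ embeds $L'$-equivariantly in a representation of $L$ of bounded dimension.

Finally, add a summand containing a vector whose stabilizer in $SU(2)^{I^c}$ is $P$. Its dimension is bounded, because there are finitely many choices of $P$. The sum of the two vectors has stabilizer $H$ in $L$. ∎

Let $W$ be the representation in Lemma 6.1. For each $i\in I$, take the direct sum of the bundles of Lemma 5.3(b) for the irreducible representations of the $i$th copy of $\tilde K$ that occur in $W$. Lemma 5.4 turns this sum into a bundle $E_i$ over a space $X_i=\mathbb R^{39}$.

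Over $\prod_{i\in I}X_i$, form the tensor product of the $E_i$ and the constant bundle given by the restriction of $W$ to $T_0\times SU(2)^{I^c}$. This is a $G$-bundle of bounded rank. The origin of the base has stabilizer $L$, and the fiber there contains $W$.

As in Section 5.5, radial parallel transport makes the action of $L$ on the total space orthogonal, and $G$ preserves the sets $Q_R$. Lemma 5.1, applied to the vector of Lemma 6.1, gives a sensor of bounded dimension. ∎

### 6.2 Proof of Corollary 2.3

Suppose $\dim\mathbb U\le4$. We may assume that $G$ acts faithfully. It preserves a Riemannian metric, so $\dim G\le10$. There are finitely many such compact connected groups up to isomorphism. By Theorem 2(b), we need only consider those with a connected simple normal subgroup $G_1$ of rank at least two. This subgroup has rank exactly two and dimension eight or ten.

The isometry group of a three-manifold has dimension at most six, so a nontrivial orbit of $G_1$ has dimension at least four. Hence $G_1$ is transitive. Its stabilizers have dimension at least four, and therefore rank two.

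By the Hopf–Samelson theorem, a homogeneous space of a compact connected group has positive Euler characteristic exactly when the stabilizer has full rank. Applying this first to $G_1$ and then to $G$, we see that $H$ contains a maximal torus of $G$. There are finitely many conjugacy classes of such subgroups, and each has a sensor by Section 3.

In dimension five, Theorem 3 gives $n(U(3),\mathbb U_{3,N})=(N+1)(N+2)$, which is unbounded. ∎

## 7 Comparing linear and nonlinear designs

**Remark 7.1** Nonlinear equivariances cannot be avoided in the characterization of [1], even for rotations. For $N\ge22$, apply Lemma 4.1 to the sensor of Theorem 1(b). The resulting system on $M$ is analytic, accessible and observable. Any equivariance for $g$ must send the behavior $b$ to $gb$, so the equivariance family is unique. It has no fixed point, since by Lemma 4.2 a fixed point would force $\dim M\ge2N+1>44$. By Theorem 1(a), every realization of the same responses with linear equivariances has at least $2N+1$ states. □

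**Remark 7.2** The saving has a dynamical price. A sensor for $\mathbb U_N$ with fewer than $2N+1$ states is GAS under every constant input. Yet its averaged dynamics, started at an adapted state, never converge to an asymptotically stable steady state. In particular, it is neither contractive nor a feedforward network with degradation, in the sense of Section 2.2. This bears on the comparison of architectures in Section 6.3 of [1]: for this task, feedback reduces the number of states by an unbounded factor relative to such networks. □

**Remark 7.3** The dependence on $N$ has not been moved into extra input channels. The sensors of Theorem 1(b) can be driven by the nine entries of a rotation matrix, through the projection $SO(3)\to\mathbb U_N$. Their vector fields do depend on $N$, and we have not bounded the complexity of these fields. Nor do we claim that the constant 44 is optimal. □
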